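# Perspective Reformulations with Indicator Variables: A Proof by Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the description, due to Günlük and Linderoth, of the convex hull of a point and a convex set joined by an indicator variable. The proof computes the hull one slice at a time from the identity $aC+bC=(a+b)C$, valid for convex $C$ and $a,b\ge0$. This gives both inclusions in one step, and the perspective set never has to be shown convex. The closure form of the description follows when the set is nonempty and compact, and the polynomial form when the set is bounded by a box and defined by polynomials that are not positive constants. The same computation gives the convex hull of their separable convex quadratic set with variable bounds, in both the original and the extended space.

**Key words.** Mixed-integer nonlinear programming – perspective functions – Minkowski sums

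## 1. Introduction

Many mixed integer nonlinear programs contain a binary variable $z$ that fixes a vector $x$ when $z=0$ and confines it to a convex set $\Gamma$ when $z=1$. After a translation, the fixed value is the origin and the feasible pairs form the set

$$W=\{(0,0)\}\cup(\Gamma\times\{1\}).$$

The strongest convex relaxation of this condition is $\operatorname{conv}(W)$. The main result of Günlük and Linderoth [4, Lemma 6, Corollary 1, Lemma 8] describes this hull in the original variables. By a separate argument [4, Lemmas 1–5], they also describe the hull of a separable quadratic set with several indicators.

These results belong to a line of work that includes Stubbs [9], Ceria and Soares [2], Frangioni and Gentile [3], and Aktürk, Atamtürk and Gürel [1]. The simplest later proofs that we know are those of Vielma [10], whose result covers one indicator, and Shafiee and Kılınç-Karzan [8], who treat several. Both prove two inclusions. One comes from the convexity of the proposed hull, which rests on a property of gauges or perspective functions. The other comes from decomposing a given point.

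We replace the two inclusions by one equality. Once the weights and the indicator values in a convex combination are fixed, the attainable vectors $x$ form a Minkowski sum, and this sum depends only on the average of the indicator values. The ingredients are classical and the hull descriptions are known. Our contribution is the shorter argument.

Section 2 proves the main result. Section 3 repeats the computation for several indicators and applies it to the quadratic set. Section 4 compares the argument with earlier ones, and Section 5 concludes. No proof relies on a cited result.

## 2. The Convex Hull of a Point and a Convex Set

### 2.1. Slices of the Hull

For sets $A,B\subseteq\mathbb R^d$ and $t>0$, write $A+B=\{a+b: a\in A,\ b\in B\}$ and $tA=\{ta:a\in A\}$. We set $0A=\{0\}$, even when $A$ is empty. The *slice* at height $z$ of a set of pairs is the set of all $x$ for which $(x,z)$ belongs to it. The convex hull of a set consists of its finite convex combinations, and we always take the weights to be positive.

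We use one standard fact [7, Theorem 3.2], whose proof we include.

**Lemma 1.** *If $C$ is convex and $a_1,\dots,a_m\ge0$, then*

$$a_1C+\dots+a_mC=(a_1+\dots+a_m)\,C .$$

*Proof.* Delete the terms with $a_k=0$. If none remain, both sides are $\{0\}$. Otherwise scale so that $\sum_k a_k=1$. The left side then lies in $C$ by convexity, and it contains $C$ because $x=\sum_k a_kx$. ∎

**Theorem 1.** *If $\Gamma\subseteq\mathbb R^d$ is convex, then*

$$\operatorname{conv}(W)=\{(x,z):\ 0\le z\le1,\ x\in z\Gamma\}.$$

*Proof.* The slice of $W$ at $z\in\{0,1\}$ is $z\Gamma$. So the convex combinations of points of $W$ with given heights $z^k\in\{0,1\}$ and given weights $\lambda_k$ are exactly the pairs $(x,z)$ with

$$z=\sum_k\lambda_kz^k,\qquad x\in\sum_k(\lambda_kz^k\,\Gamma)=z\Gamma ,$$

where the last equality is Lemma 1. As the heights and weights vary, $z$ runs through $[0,1]$. ∎

### 2.2. Description by Inequalities

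It remains to write out the condition $x\in z\Gamma$. Let $l,u\in\mathbb R^d$, let $f_i$, $i\in I$, be real functions on the box $[l,u]$, and suppose

$$\Gamma=\{x:\ l\le x\le u,\ f_i(x)\le0\ \ \forall i\in I\}.$$

As in [4], define $W^0=\{(0,0)\}$ and

$$W^-=\{(x,z):\ 0<z\le1,\ lz\le x\le uz,\ f_i(x/z)\le0\ \ \forall i\in I\}.$$

When each $f_i$ is a polynomial, let $\delta_i$ be its degree, with $\delta_i=0$ for constants. Let $F_i(x,z)$ be obtained by multiplying each monomial of $f_i$ by the power of $z$ that raises its degree to $\delta_i$, and define

$$W^c=\{(x,z):\ 0\le z\le1,\ lz\le x\le uz,\ F_i(x,z)\le0\ \ \forall i\in I\}.$$

**Corollary 1.** *Suppose that $\Gamma$ is convex. The functions $f_i$ need not be.*

*(i) $\operatorname{conv}(W)=W^-\cup W^0$.*

*(ii) If $\Gamma$ is nonempty and closed, then $\operatorname{conv}(W)=\operatorname{closure}(W^-)$.*

*(iii) If the $f_i$ are polynomials and none is a positive constant, then $\operatorname{conv}(W)=W^c$.*

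*Proof.* (i) The condition $x\in z\Gamma$ means $x/z\in\Gamma$ when $z>0$, and $x=0$ when $z=0$.

(ii) The continuous map $(g,z)\mapsto(zg,z)$ sends the compact set $\Gamma\times[0,1]$ onto $\operatorname{conv}(W)$. It sends the dense subset $\Gamma\times(0,1]$ onto $W^-$.

(iii) For $z>0$ we have $F_i(x,z)=z^{\delta_i}f_i(x/z)$, so $W^c$ agrees with $W^-$ there. For $z=0$ the bounds force $x=0$. This point is feasible, since $F_i(0,0)$ is $0$ if $\delta_i\ge1$ and is the nonpositive constant $f_i$ otherwise. ∎

The three parts are Lemma 6, Corollary 1 and Lemma 8 of [4]. The side conditions are implicit there, and they hold whenever $\Gamma$ is nonempty and the $f_i$ are continuous, in particular analytic.

These conditions cannot be dropped. If $\Gamma$ is empty, then so is $W^-$, and a positive constant $f_i$ makes $W^c$ empty, whereas $\operatorname{conv}(W)$ always contains the origin. If $\Gamma$ is not closed, then neither is $\operatorname{conv}(W)$, whose slice at height $1$ is $\Gamma$.

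## 3. Several Indicator Variables

### 3.1. Weighted Sums of Convex Sets

The proof of Theorem 1 works equally well when the height is a vector. Given $C_0,C_1,\dots,C_n\subseteq\mathbb R^d$, define, for $z\in\mathbb R^n_+$ and $Z\subseteq\mathbb R^n_+$,

$$C(z)=C_0+z_1C_1+\dots+z_nC_n,\qquad M(Z)=\{(v,z):\ z\in Z,\ v\in C(z)\}.$$

**Theorem 2.** *If $C_0,\dots,C_n$ are convex and $Z\subseteq\mathbb R^n_+$, then $\operatorname{conv}(M(Z))=M(\operatorname{conv}(Z))$.*

*Proof.* The convex combinations of points of $M(Z)$ with given heights $z^k\in Z$ and given weights $\lambda_k$ are exactly the pairs $(v,z)$ with $z=\sum_k\lambda_kz^k$ and

$$v\in\sum_k\lambda_kC(z^k)=\sum_k(\lambda_kC_0)+\sum_{i=1}^n\sum_k(\lambda_kz_i^k\,C_i)=C(z),$$

where the last equality is Lemma 1. As the heights and weights vary, $z$ runs through $\operatorname{conv}(Z)$. ∎

### 3.2. The Quadratic Set in the Original Space

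Let $q_i\ge0$ and $l_i,u_i\in\mathbb R$ for $i=1,\dots,n$, and consider the bounds

$$0\le z_i\le1,\qquad x_i\ge0,\qquad l_iz_i\le x_i\le u_iz_i,\qquad i=1,\dots,n. \tag{1}$$

The quadratic set of [4] is

$$Q=\Big\{(w,x,z):\ z\in\{0,1\}^n,\ (1)\text{ holds},\ w\ge\sum_iq_ix_i^2\Big\}.$$

Put $J_i=\{t\ge0: l_i\le t\le u_i\}$, which may be empty. For $z\in[0,1]^n$, the bounds (1) say exactly that $x_i\in z_iJ_i$ for all $i$. We write $e_i$ for the $i$th unit vector.

**Corollary 2.** *The set $\operatorname{conv}(Q)$ is described by (1) and*

$$w\ge\sum_{i:\,z_i>0}q_ix_i^2/z_i . \tag{2}$$

*Equivalently, it is described by (1) and*

$$w\prod_{i\in S}z_i\ \ge\ \sum_{i\in S}q_ix_i^2\prod_{j\in S\setminus\{i\}}z_j\qquad\forall S\subseteq\{1,\dots,n\}. \tag{3}$$

*Proof.* In the space of $v=(w,x)$, take the convex sets

$$C_0=\{(s,0):s\ge0\},\qquad C_i=\{(s,te_i):\ t\in J_i,\ s\ge q_it^2\}.$$

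For $z_i>0$ we have $z_iC_i=\{(s,te_i): t\in z_iJ_i,\ s\ge q_it^2/z_i\}$, and for $z_i=0$ we have $z_iC_i=\{0\}$. Adding these sets shows that $M([0,1]^n)$ is described by (1) and (2), and hence that $M(\{0,1\}^n)=Q$. Theorem 2 gives the first claim.

Now assume (1). If $z_j=0$ for some $j\in S$, then $x_j=0$ and (3) reads $0\ge0$. For every other $S$, it reads $w\ge\sum_{i\in S}q_ix_i^2/z_i$. The strongest of these inequalities is (2). ∎

The description printed in [4, Section 2.3] omits the bounds $0\le z_i\le1$, which are needed. For $n=1$ and $q_1=l_1=u_1=1$, the point $(2,2,2)$ satisfies all the other inequalities.

### 3.3. The Extended Formulation

The conic formulation in [4] uses one more variable for each square:

$$\bar Q=\Big\{(w,x,y,z):\ z\in\{0,1\}^n,\ (1)\text{ holds},\ w\ge\sum_iq_iy_i,\ y_i\ge x_i^2\ \ \forall i\Big\}.$$

**Corollary 3.** *The set $\operatorname{conv}(\bar Q)$ is described by (1) and*

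$$w\ge\sum_iq_iy_i,\qquad y_i\ge0,\quad y_iz_i\ge x_i^2,\qquad i=1,\dots,n. \tag{4}$$

*Its extreme points have binary $z$, and its projection onto $(w,x,z)$ is $\operatorname{conv}(Q)$.*

*Proof.* Replace $w$ by $r=w-\sum_iq_iy_i$, an invertible linear change of variables. In the space of $v=(r,x,y)$, take the convex sets

$$C_0=\{(r,0,y):\ r\ge0,\ y\ge0\},\qquad C_i=\{(0,te_i,se_i):\ t\in J_i,\ s\ge t^2\}.$$

A point lies in $C(z)$ exactly when $r\ge0$ and, for each $i$, we have $x_i\in z_iJ_i$ together with $y_i\ge x_i^2/z_i$ if $z_i>0$, or $y_i\ge0$ if $z_i=0$. Thus $M([0,1]^n)$ is described by (1) and (4), and $M(\{0,1\}^n)=\bar Q$. Theorem 2 gives the description.

An extreme point of the convex hull of a set belongs to that set, so its $z$ is binary. Finally, $\bar Q$ projects onto $Q$ because $q\ge0$, and projection commutes with taking convex hulls. ∎

Corollaries 2 and 3 give Lemmas 4 and 5 of [4]. Taking $n=1$ in Corollary 3 and projecting out $w$ gives Lemma 1 of [4].

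## 4. Connections to Earlier Work

### 4.1. One Indicator and the Cayley Embedding

Günlük and Linderoth [4] start from the standard formula for the hull of two convex sets, which they do not prove. They write it as an extended formulation, eliminate the auxiliary variables, and add a limit lemma for $z\to0$. That argument is already brief, so the saving for one indicator is modest. The proof of Theorem 1 needs no such starting formula or elimination, and it treats all heights alike.

The idea of viewing slices as Minkowski sums is not ours. When $C_0=\{0\}$ and $Z=\{e_1,\dots,e_n\}$, Theorem 2 is the observation behind the Cayley trick of polyhedral geometry [5]. Projecting out $z$ then gives the hull of a union of convex sets [7, Theorem 3.3], which Ceria and Soares [2] express through perspective functions. The description of the cone over a bounded convex set by $x\in z\Gamma$ is also standard; see, for example, [6].

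The closest proof for one indicator is that of Vielma [10, Proposition 2], whose result includes Theorem 1 for nonempty compact $\Gamma$. He uses the identity of Lemma 1 for one inclusion, and properties of the gauge function, including its convexity, for the other. Our proof shows that the identity alone gives both.

### 4.2. Several Indicators

The treatment of $Q$ in [4] has five steps:

1. A direct check that the rotated cone is convex.
2. The hull of a three-variable set.
3. A lemma on products of sets.
4. A lemma on adding a linear epigraph constraint.
5. A projection from the extended space.

The proof of Corollary 2 replaces these with one application of Theorem 2, made in the original variables.

For separable convex functions, Wei, Gómez and Küçükyavuz [11, Theorem 3] showed that arbitrary constraints on the indicators can be convexified independently of the continuous variables. Their proof uses conjugate functions. Shafiee and Kılınç-Karzan [8, Proposition 1] give a constructive proof of this principle for conic sets, and theirs is the closest earlier result to Theorem 2. They represent perspective epigraphs as convex cones, obtain one inclusion from that convexity, and obtain the other from a decomposition defined and verified in three cases. In Theorem 2, the single displayed equality does the work of all three steps.

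Both [8] and [11] also describe closures of hulls when the continuous variables are unbounded. Theorem 2 concerns the convex hull itself, and we do not claim those results.

## 5. Conclusions

When an indicator scales a convex set, averaging the slices amounts to averaging the indicator. This gives the hull of a point and a convex set in a few lines, and the same lines give the hull of the quadratic set. The convexity of the perspective relaxation, used as an ingredient in [8] and [10], comes out as a consequence.
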